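# High-Frequency Limit Laws for Discretised Sojourn Measures of Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

This paper finds the limit distribution of the error made when the sojourn measure of a non-constant homogeneous isotropic Gaussian field on $\mathbb R^n$, $n\ge2$, is computed in a fixed window from a grid of step $h\to0$. For every such field with $C^2$ paths, the error divided by $h^{(n+1)/2}$ converges stably to an explicit series over the points where the level set has a rational normal direction. This limit is not conditionally normal and has an infinite fourth moment. If instead the spectral density has a Matérn-type tail with smoothness $1<s<2$, the rate and the variance formula are unchanged, but the limit is mixed normal. Long-range and cyclic dependence are allowed in both cases. The limit theorems hold for plain sums with smooth weights and, after an edge correction, for arbitrary bounded windows.

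## 1 Introduction

Medical images, climate maps and sky surveys record continuous fields on a grid. A basic statistic of such data is the sojourn measure, the volume of the set where the field exceeds a given level (see Leonenko and Olenko (2014)). In practice it is found by counting nodes. To choose a grid that achieves a given accuracy with a given probability, one needs the distribution of the counting error.

Alodat and Olenko (2019) proved that additive and integral functionals of long-range dependent fields have the same limits when the window grows and the grid is fixed. They left open the high-frequency regime, where the window is fixed and the grid is refined. In this regime the sum converges to the integral, so the question is how their difference behaves. We answer it for sojourn measures of two classes of differentiable fields.

The error collects contributions from about $h^{1-n}$ boundary cells, and its variance has the order it would have if they were independent. This suggests a central limit theorem. We show that none holds for isotropic fields with $C^2$ paths, including the Cauchy and Bessel fields used by Alodat and Olenko (2019). The limit is generated by a countable set of tangent points. A conditional central limit theorem does hold for fields of Matérn-type smoothness $1<s<2$. The variance does not detect this transition, and the smoother fields have the heavier-tailed limit.

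The variance of point counts is a classical subject of stereology, see Kendall (1948), Matheron (1965), Janáček (2006) and Kiêu and Mora (2006). Our variance formula has the form found there. Limit laws for lattice point errors were obtained by Heath-Brown (1992) for the circle and by Bleher (1992) for smooth strictly convex ovals, by averaging over dilations. Related series with random phases occur in Dolgopyat and Fayad (2014), and randomly placed bodies are discussed by Schlie (2026). The series in Theorem 4.2 is the analogue of Bleher's. Here, however, the boundary is only $C^2$, its curvature may vanish, the dimension is arbitrary, and there is no averaging over the size or position of the grid. The independence of the phases is proved without an arithmetic hypothesis.

For processes with one time parameter, discretised occupation times were studied by Ngo and Ogawa (2011) and Altmeyer (2021). For fields, Biermé and Desolneux (2021) and Cotsakis et al. (2022) analysed the bias of discretised geometric functionals, and the latter also proved a central limit theorem under mixing conditions. In optics, smooth surfaces and surfaces with fractal slope are known to scatter waves differently (Jakeman (1982)), which is a physical counterpart of our transition. We know of no earlier limit law for the fixed-window error when $n\ge2$.

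Section 2 fixes the notation, and Section 3 lists the assumptions and auxiliary results. The theorems are stated in Section 4 and proved in Section 5. Section 6 gives examples, and Section 7 discusses open problems.

## 2 Definitions and Notations

Let $\xi(x)$, $x\in\mathbb R^n$, $n\ge2$, be a centred homogeneous isotropic Gaussian field with covariance
$$B(x)=\int e^{i\omega\cdot x}\mu(d\omega),\qquad B(0)=1 .$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $p_r$ for the density of $N(0,r^2I)$ in any dimension. Also, $\hat g(k)=\int g(x)e^{-ik\cdot x}dx$. For a unit vector $\theta$, the projection of the gradient onto $\theta^\perp$ is $\nabla_\theta^\perp$. The positive constants $c$ and $C$ may change from line to line. A vector of $\mathbb Z^n$ is *primitive* if its coordinates have greatest common divisor one.

Fix $u\in\mathbb R$ and put $Y(x)=\mathbf 1\{\xi(x)>u\}$. Except in Theorem 4.4, the weight $g$ is a real function in $C_c^\infty(\mathbb R^n)$. The normalised discretisation error is
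$$D_h(g)=h^{-(n+1)/2}\Big(h^n\sum_{j\in\mathbb Z^n}g(hj)Y(hj)-\int g(x)Y(x)\,dx\Big),\qquad 0<h\le1.$$
We shall use
$$F(k)=\int g(x)Y(x)e^{-ik\cdot x}dx,\qquad k_\ell=2\pi\ell/h,\quad \ell\in\mathbb Z^n .$$

Let $\mathbf 1_{(u,\infty)}=\sum_q C_qH_q/q!$ be the Hermite expansion, and let $c_q=C_q^2/q!$. Then $\mathbb EY(0)Y(x)=\sum_q c_qB(x)^q$, so $Y$ has the spectral measure $\nu=\sum_{q\ge0}c_q\mu^{*q}$.

**Definition 2.1.** Random variables $D_h$ converge *stably* to $Z$, defined on an extension of the probability space, if $\mathbb E[We^{ibD_h}]\to\mathbb E[We^{ibZ}]$ for all real $b$ and all bounded $\sigma(\xi)$-measurable $W$.

## 3 Assumptions and Auxiliary Results

The first assumption is in force throughout.

**Assumption 3.1.** $\mu\ne\delta_0$, and $\int|\omega|^{2+\varepsilon}\mu(d\omega)<\infty$ for some $\varepsilon\in(0,2]$.

We take a $C^1$ version of $\xi$ and put $\lambda=\operatorname{Var}\partial_1\xi(0)>0$. For a unit vector $\theta$, let
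$$m_u=\phi(u)\int_0^\infty t^np_{\sqrt\lambda}(t\theta)\,dt=\phi(u)\sqrt{\lambda/2}\;\pi^{-n/2}\,\Gamma\big(\tfrac{n+1}2\big).$$
Equivalently, $m_u=\phi(u)\mathbb E|\nabla\xi(0)|/|S^{n-1}|$. Each of the next two assumptions implies the moment condition.

**Assumption 3.2.** The paths of $\xi$ are almost surely of class $C^2$.

**Assumption 3.3.** Outside some ball, $\mu$ has a smooth density $\varphi(|\omega|)$, and for some $s\in(1,2)$
$$\varphi(r)\ge cr^{-n-2s},\qquad |\varphi^{(j)}(r)|\le C(j)\,r^{-n-2s-j},\quad j\ge0 .$$

Under Assumption 3.2 define the set of tangent points
$$\mathcal X_\theta=\{x:\ \xi(x)=u,\ \nabla\xi(x)\in(0,\infty)\theta\}.$$
Let $K(x)$ and $\iota(x)$ be the determinant and the signature of the form $-\nabla^2\xi(x)/|\nabla\xi(x)|$ restricted to $\nabla\xi(x)^\perp$. Thus $K$ is the Gaussian curvature of the level set, and $\iota$ is the number of positive principal curvatures minus the number of negative ones.

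**Lemma 3.1.** *Let Assumption 3.2 hold and fix $\theta$. Almost surely $\nabla\xi\neq0$ on $\{\xi=u\}$, $K\ne0$ almost everywhere on this surface, $K\neq0$ on $\mathcal X_\theta$, and $\mathcal X_\theta$ is locally finite. The random measure*
$$L_\theta(f)=\sum_{x\in\mathcal X_\theta}\frac{f(x)}{|K(x)|}$$
*satisfies $\mathbb EL_\theta(f)=m_u\int f$. If $f\ge0$ and $\int f>0$, then $\mathbb E\sum_{x\in\mathcal X_\theta}f(x)K(x)^{-2}=\infty$.*

Under Assumption 3.3 the same role is played by a local time.

**Lemma 3.2.** *Let Assumption 3.3 hold. For $f\in C_c(\mathbb R^n)$ the limit*
$$L_\theta(f)=\lim_{r\to0}\int f(x)\,(\theta\cdot\nabla\xi(x))_+^n\,p_r(\xi(x)-u)\,p_r(\nabla_\theta^\perp\xi(x))\,dx$$
*exists in $L^2$, and $\mathbb EL_\theta(f)=m_u\int f$. Its $L^2$ norm is bounded uniformly in $\theta$, and $L_\theta(fe^{ik\cdot x})\to0$ in $L^2$ as $|k|\to\infty$.*

As $\mathbb E|L_\theta(f)|\le m_u\|f\|_1$, this definition extends to all integrable $f$.

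Part (b) of the next lemma is a form of Porod's law from scattering theory.

**Lemma 3.3.** *Write $R=|k|$.*

(a) *$\nu\{\omega:|\omega-k|\le1\}\le C(1+R)^{-n-1}$.*

(b) *$R^{n+1}\mathbb E|F(k)|^2\to2(2\pi)^{n-1}m_u\|g\|_2^2$ as $R\to\infty$.*

(c) *Let $\tilde\xi=\tilde\xi_R$ be centred isotropic fields of unit variance, jointly Gaussian and jointly homogeneous with $\xi$. Suppose that their spectral measures satisfy $\tilde\mu\le C\mu$, and $\tilde\mu\ge\mu/2$ on each fixed ball for large $R$. Suppose also that $\mathbb E\tilde\xi(0)\tilde\xi(x)$ and $\mathbb E\xi(0)\tilde\xi(x)$ equal $B(x)+o(R^{-2})$ uniformly in $x$. If $\tilde F$ is built from $\tilde\xi$ as $F$ is from $\xi$, then $R^{n+1}\mathbb E|F(k)-\tilde F(k)|^2\to0$.*

The last lemma is a variant of the second order Poincaré inequalities of Chatterjee (2009) and Nourdin et al. (2009). Here $\mathrm D$ is the Malliavin derivative.

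**Lemma 3.4.** *If $X\in\mathbb D^{2,2}$ is a centred functional of a Gaussian field, then*
$$\big|\mathbb Ee^{ibX}-e^{-b^2\operatorname{Var}X/2}\big|\le Cb^2\big(\mathbb E\|\mathrm DX\|^2\;\mathbb E\|\mathrm D^2X\|_{\rm op}^2\big)^{1/2}.$$

## 4 Main Results

### 4.1 Mean Square Error

**Theorem 4.1.** *Under Assumption 3.1,*
$$\lim_{h\to0}\mathbb ED_h(g)^2=\frac{m_u\|g\|_2^2}{2\pi^2}\sum_{\ell\in\mathbb Z^n\setminus\{0\}}|\ell|^{-n-1}.\tag{4.1}$$
*If $Y$ is replaced by $G(\xi)$, where $G$ is locally absolutely continuous and $\int G'^2\phi<\infty$, the limit is zero.*

Thus Theorems 4.2 and 4.3 below are unchanged if such a function $G$, for example a polynomial, is added to the indicator.

Under Assumption 3.2 or 3.3 put
$$V(g)=\frac1{2\pi^2}\sum_{\ell\in\mathbb Z^n\setminus\{0\}}|\ell|^{-n-1}L_{\ell/|\ell|}(g^2).$$
Its mean is the right side of (4.1).

### 4.2 Twice Differentiable Case

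Define the bounded periodic functions
$$\Psi_\iota(t)=-\frac1\pi\sum_{m=1}^\infty\frac{\sin(2\pi mt+\pi\iota/4)}{m^{(n+1)/2}} .$$

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. As $h\to0$, $D_h(g)$ converges stably to*
$$Z(g)=\sum_{p\ \mathrm{primitive}}|p|^{-(n+1)/2}\sum_{x\in\mathcal X_{p/|p|}}\frac{g(x)}{|K(x)|^{1/2}}\,\Psi_{\iota(x)}(U_x),$$
*where, given $\xi$, the $U_x$ are independent and uniform on $[0,1]$. The series converges in $L^2$ and has conditional variance $V(g)$. Almost surely on the event that $\{\xi=u\}$ meets $\{g\ne0\}$, its conditional law given $\xi$ is not normal. Moreover, $\mathbb EZ(g)^4=\infty$ unless $g\equiv0$.*

### 4.3 Once Differentiable Case

**Theorem 4.3.** *Let Assumption 3.3 hold. As $h\to0$, $D_h(g)$ converges stably to $\sqrt{V(g)}\,\mathcal N$, where $\mathcal N$ is standard normal and independent of $\xi$. This limit has a finite fourth moment.*

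### 4.4 General Windows

A window with sharp edges needs an edge correction, since already for a cube the plain count has a bias of order $h$. Let $\psi$ be bounded and compactly supported, with $\sum_j\psi(x-j)P(j)=P(x)$ for all polynomials $P$ of degree at most $\lceil n/2\rceil$. For $n=2$ the bilinear interpolation kernel qualifies. Put
$$D_h^\psi(g)=h^{-(n+1)/2}\int g(x)\Big(\sum_{j}\psi(x/h-j)Y(hj)-Y(x)\Big)dx .$$

**Theorem 4.4.** *Let $g\in L^2(\mathbb R^n)$ vanish outside a bounded set. For instance, $g$ may be the indicator of any bounded Borel window. Then (4.1) and the stable convergences in Theorems 4.2 and 4.3 hold for $D_h^\psi(g)$, under the respective assumptions.*

## 5 Proofs of Results from Sections 3 and 4

*Proof of Lemma 3.1.* By Bulinskaya's lemma (Azaïs and Wschebor (2009), Proposition 6.11), the $C^1$ field $(\xi,\nabla\xi)$ almost surely misses $(u,0)$. So $\{\xi=u\}$ is a $C^2$ surface, and its Gauss map is $C^1$ with Jacobian $\pm K$. By Sard's theorem, almost every $\theta$ is a regular value. By Fubini's theorem and isotropy, each fixed $\theta$ is almost surely regular. In that case $K\neq0$ on $\mathcal X_\theta$, and this set is locally finite.

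The gradient $\nabla\xi(0)$ is independent of $(\xi(0),\nabla^2\xi(0))$. The value $\xi(0)$ and the distinct entries of the Hessian restricted to a fixed hyperplane form a non-degenerate Gaussian vector. Indeed, a linear relation would give a non-zero polynomial in $n-1$ variables vanishing on the projection of $\operatorname{supp}\mu$, and this projection contains a ball. The determinant is an affine function of one diagonal entry, with almost surely non-zero slope. Hence, given $\xi(0)=u$ and $\nabla\xi(0)$, we have $K(0)\ne0$ almost surely, and $|K(0)|^{-1}$ has infinite mean.

The Kac–Rice formula (ibid., Theorem 6.10) gives, for non-negative $f$ and $w=w(\nabla\xi,\nabla^2\xi)$,
$$\mathbb E\int_{\xi=u}fw\,dS=\phi(u)\,\mathbb E\big[w|\nabla\xi|\,\big|\,\xi=u\big]\int f .$$
In particular, $\{K=0\}$ has zero surface measure. By isotropy, the intensity of the homogeneous measure $\sum_{x\in\mathcal X_\theta}|K(x)|^{-a}\delta_x$ does not depend on $\theta$. Averaging over $\theta$ with the area formula shows that this intensity is
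$$\phi(u)\,|S^{n-1}|^{-1}\,\mathbb E\big[|\nabla\xi|\,|K|^{1-a}\,\big|\,\xi=u\big].$$
Take $a=1$ and $a=2$. ∎

*Proof of Lemma 3.2.* We use the standard second moment method for local times (Geman and Horowitz (1980)). Let $\Xi=(\xi,\nabla_\theta^\perp\xi)$, and let $\Delta(z)$ be the determinant of the covariance of $(\Xi(0),\Xi(z))$. It is continuous, and positive for $z\ne0$ because $\mu$ has a positive density on an open set.

For small $z$, keep only the frequencies $1\le|z||\omega|\le2$ and rescale. This shows that the covariance of $(\xi(0),|z|\nabla\xi(0),\xi(z),|z|\nabla\xi(z))$ is at least $c|z|^{2s}I$. Moreover, $\theta\cdot\nabla\xi(0)$ is independent of $\Xi(0)$, so
$$\operatorname{Var}(\xi(z)\mid\Xi(0))\ge(\theta\cdot\nabla B(z))^2/\lambda\ge c(\theta\cdot z)^2.$$
Writing $\Delta$ as a product of conditional variances, we get
$$\Delta(z)^{-1/2}\le C(|\theta\cdot z|+|z|^s)^{-1}|z|^{-(s-1)(n-1)}.$$
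This is integrable near zero, since integration along $\theta$ gives a logarithm and $s-1<1$.

Let $J_z(a,a')$ be the density of $(\Xi(0),\Xi(z))$ at $(a,a')$, multiplied by the conditional mean of $(\theta\cdot\nabla\xi(0))_+^n(\theta\cdot\nabla\xi(z))_+^n$. It is continuous in $(a,a')$. The conditional mean is bounded by a fixed polynomial of the Mahalanobis norm of $(a,a')$, so $J_z\le C\Delta(z)^{-1/2}$.

By dominated convergence, the inner product of the approximations with parameters $r,r'\to0$ tends to
$$\iint f(x)\overline{f(x')}\,J_{x'-x}\big((u,0),(u,0)\big)\,dx\,dx'.$$
This gives $L^2$ convergence and the uniform bound. The Riemann–Lebesgue lemma gives the last claim. The formula for the mean follows from the independence of $\xi(x)$ and the components of $\nabla\xi(x)$. ∎

*Proof of Lemma 3.3.* For standard normal variables with correlation $r\uparrow1$,
$$\sum_q c_q(1-r^q)=\mathbb P(\mathcal N_1>u\ge\mathcal N_2)\sim\phi(u)\sqrt{(1-r)/\pi}.$$
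Karamata's Tauberian theorem yields
$$\sum_{q\ge Q}c_q\sim\pi^{-1}\phi(u)Q^{-1/2}.\tag{5.1}$$
Let $j_n(|x|)$ be the characteristic function of the uniform law on $S^{n-1}$. For $t>0$ we have $|j_n(t)|<1$ and $|j_n(t)|\le Ct^{-(n-1)/2}$. As $\mu\neq\delta_0$, on each compact set $|B(x)|\le e^{-c|x|^2}$ for some $c>0$.

We claim that for $R\ge3$ and $q\ge1$
$$\mu^{*q}\{|\omega-k|\le1\}\le CR^{1-n}q^{-1/2}\min\{1,(q/R^2)^{1+\varepsilon/2}\}.\tag{5.2}$$
Split a sum of $q$ independent vectors with law $\mu$ into sums $S'$ and $S''$ of $\lceil q/2\rceil$ and $\lfloor q/2\rfloor$ terms. If $|S'+S''-k|\le1$, one of them, say $S'$, has length at least $R/3$. By the Marcinkiewicz–Zygmund inequality, the probability that $|S'|\ge R/3$ is at most $C$ times the minimum in (5.2).

Choose a radial $w\in C_c^\infty$ with $\hat w\ge0$ everywhere and $\hat w\ge1$ on the unit ball. Given $|S'|=r\ge R/3$, the vector $S'$ is uniform on a sphere. So the conditional mean of $\hat w(S'+S''-k)$ is
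$$\int w(x)B(x)^{\lfloor q/2\rfloor}j_n(r|x|)j_n(R|x|)\,dx\le CR^{1-n}\int|w(x)||x|^{1-n}e^{-c\lfloor q/2\rfloor|x|^2}dx .$$
This is at most $CR^{1-n}q^{-1/2}$, which proves (5.2).

By (5.1) and (5.2), the block $Q\le q<2Q$ contributes at most
$$CR^{-n-1}\min\{R^2/Q,(Q/R^2)^{\varepsilon/2}\}$$
to the mass in (a). Summing over dyadic $Q$ proves (a).

Next, put $g^\star(x)=\int g(x+x')g(x')dx'$. Then $\mathbb E|F(k)|^2=\sum_q c_qI_q$, where
$$I_q=\int|\hat g(k-\omega)|^2\mu^{*q}(d\omega)=\int g^\star(x)B(x)^qe^{-ik\cdot x}dx .$$
By the block estimate and the rapid decay of $\hat g$, the terms with $q\notin[R^2/T,TR^2]$ contribute at most $(CT^{-\varepsilon/2}+o(1))R^{-n-1}$. Substituting $x/\sqrt q$ for $x$ gives, uniformly in $k$,
$$q^{n/2}I_q=\|g\|_2^2(2\pi/\lambda)^{n/2}e^{-R^2/(2\lambda q)}+o(1),\qquad q\to\infty .$$
Use (5.1), let $R\to\infty$, and then let $T\to\infty$. The limit in (b) is
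$$\|g\|_2^2\,\frac{\phi(u)}{2\pi}\int_0^\infty t^{-3/2}\Big(\frac{2\pi}{\lambda t}\Big)^{n/2}e^{-1/(2\lambda t)}dt=2(2\pi)^{n-1}m_u\|g\|_2^2 .$$

In (c), the conditions on $\tilde\mu$ make (5.2) hold for $\tilde\mu$ uniformly in large $R$. So the chaoses of $F-\tilde F$ with $q\notin[R^2/T,TR^2]$ obey the same bound as before. For the remaining $q$, the $q$-th powers of the two covariances in (c) differ from $B^q$ by $o(1)e^{-cq|x|^2}$ on $\operatorname{supp}g^\star$. These chaoses contribute $\sum_q c_q\,o(q^{-n/2})=o(R^{-n-1})$. ∎

*Proof of Lemma 3.4.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup and $\mathcal T=\int_0^\infty e^{-t}\langle \mathrm DX,P_t\mathrm DX\rangle dt$. Gaussian integration by parts gives $\mathbb E\mathcal T=\operatorname{Var}X$ and $\frac d{db}\mathbb Ee^{ibX}=-b\,\mathbb E[\mathcal Te^{ibX}]$. Hence the left side of the inequality is at most $\frac12b^2\mathbb E|\mathcal T-\mathbb E\mathcal T|$.

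The $L^1$ Poincaré inequality (Pisier (1986)) states that $\mathbb E|\mathcal T-\mathbb E\mathcal T|\le C\,\mathbb E\|\mathrm D\mathcal T\|$. Also,
$$\|\mathrm D\mathcal T\|\le\int_0^\infty e^{-t}\big(\|\mathrm D^2X\|_{\rm op}P_t\|\mathrm DX\|+\|\mathrm DX\|P_t\|\mathrm D^2X\|_{\rm op}\big)dt.$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 4.1.* Poisson summation gives $h^n\sum_jg(hj)e^{i\omega\cdot hj}=\sum_\ell\hat g(k_\ell-\omega)$, and the sum of the absolute values on the right is bounded in $\omega$. By the spectral representation of $Y$,
$$D_h(g)=h^{-(n+1)/2}\sum_{\ell\ne0}F(k_\ell)\quad\text{in }L^2 .$$
Lemma 3.3(a) and the decay of $\hat g$ give
$$|\mathbb EF(k)\overline{F(k')}|\le\int|\hat g(k-\omega)\hat g(k'-\omega)|\,\nu(d\omega)\le\frac{C}{(1+|k|)^{n+1}(1+|k-k'|)^{n+1}}.$$
So the off-diagonal terms contribute $O(h^{n+1})$ to $\mathbb ED_h(g)^2$. If $D_h^N$ is the part of the series with $0<|\ell|\le N$, the same bound gives
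$$\mathbb E(D_h(g)-D_h^N)^2\le C/N.\tag{5.3}$$
Now (4.1) follows from Lemma 3.3(b).

For the function $G$, the corresponding coefficients satisfy $\sum qc_q<\infty$, so their tails are $o(Q^{-1/2})$. The proof of Lemma 3.3 then gives (a), and (b) with limit zero. ∎

In the next two proofs $N$ is fixed. We write $Z^N$ and $V^N$ for the parts of $Z(g)$ and $V(g)$ with $m|p|\le N$ and $|\ell|\le N$, respectively.

*Proof of Theorem 4.2.* The terms of $Z(g)$ indexed by $(p,x,m)$ are conditionally orthogonal. Together with Lemma 3.1, this gives $L^2$ convergence, the conditional variance, and $\mathbb E(Z(g)-Z^N)^2\le C/N$. By (5.3), it suffices for the convergence to show that $D_h^N\to Z^N$ stably.

**Step 1: smoothing.** Take a radial $\beta\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,5$. Let $\beta_R(x)=R^{n/2}\beta(\sqrt R\,x)$, and let $\tilde\xi$ be $\xi*\beta_R$ normalised to unit variance. Assumption 3.2 implies $\int|\omega|^4d\mu<\infty$. By dominated convergence,
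$$\int|1-\hat\beta(\omega/\sqrt R)|\,d\mu\le C\int\min\{1,|\omega|^6R^{-3}\}\,d\mu=o(R^{-2}).$$
So the normalising factor is $1+o(R^{-2})$, and Lemma 3.3(c) allows us to replace $F$ by $\tilde F$. For each $C^2$ path, locally uniformly,
$$\tilde\xi\to\xi\ \text{in }C^2,\qquad\tilde\xi-\xi=o(1/R),\qquad\partial^\alpha\tilde\xi=O(R^{|\alpha|/2-1}),\quad|\alpha|\ge2 .\tag{5.4}$$

**Step 2: stationary phase.** The following formula extends the classical one for convex bodies (Herz (1962)). For fixed $\theta$, almost surely,
$$R^{(n+1)/2}\tilde F(R\theta)=(2\pi)^{(n-1)/2}\big(J_R(\theta)+\overline{J_R(-\theta)}\big)+o(1),\tag{5.5}$$
where
$$J_R(\theta)=-i\sum_{x\in\mathcal X_\theta}g(x)|K(x)|^{-1/2}e^{-iR\theta\cdot x-i\pi\iota(x)/4}.$$

To prove it, fix a path as in Lemma 3.1 for $\pm\theta$. Split $g$ by a fine partition of unity independent of $R$. Pieces that miss the level set contribute less than any power of $1/R$.

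On any other piece choose a vector $e$ with $e\cdot\nabla\xi>0$ and $e\cdot\theta=\pm1$. Near $\mathcal X_{\pm\theta}$ take $e=\pm\theta$. In coordinates $x=x'+te$ with $x'\in\theta^\perp$, the set $\{\tilde\xi>u\}$ is $\{t>\zeta_R(x')\}$. By implicit differentiation, $\zeta_R$ and the graph function $\zeta$ of $\xi$ also satisfy (5.4).

Repeated integration by parts in $t$ expresses the contribution of this piece to $\tilde F(R\theta)$ as
$$\sum_{j=0}^n(\pm iR)^{-j-1}\int(\partial_t^jg)(x',\zeta_R(x'))\,e^{\mp iR\zeta_R(x')}dx'+O(R^{-n-1}).$$
We may assume that $\zeta$ has at most one critical point on the piece.

Suppose it has one, $x_0'$. This point is non-degenerate, so $\zeta_R$ has a single critical point $x_R'\to x_0'$. Along the segment $\zeta+r(\zeta_R-\zeta)$, $0\le r\le1$, the derivative of the critical value is a value of $\zeta_R-\zeta$. Hence $\zeta_R(x_R')=\zeta(x_0')+o(1/R)$.

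Put $x'=x_R'+z/\sqrt R$ and $\vartheta_R(z)=R(\zeta_R(x')-\zeta_R(x_R'))$. By (5.4), all $z$-derivatives of the amplitudes are bounded, and so are those of $\vartheta_R$ of order at least two. Also $|\nabla\vartheta_R(z)|\ge c|z|$. After $n$ integrations by parts, the smoothly cut region $|z|>T$ contributes $O(\int_{|z|>T}|z|^{-n}dz)=O(1/T)$ to the integral over $z\in\mathbb R^{n-1}$.

On bounded sets $\vartheta_R(z)\to\frac12z\cdot\nabla^2\zeta(x_0')z$, and this Hessian has determinant $K$ and signature $\iota$. The Fresnel integral gives the corresponding term of (5.5) from $j=0$, and the terms with $j\ge1$ are smaller by a factor $1/R$.

If there is no critical point, rescale about any point. Then $|\nabla\vartheta_R|\ge c\sqrt R$, and the same integrations by parts show that the $z$-integral is $O(R^{-1/2})$. This proves (5.5).

Summing over $\ell$, we find that $D_h^N-S_h(\xi)\to0$ in probability, where
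$$S_h(\xi)=-\frac1\pi\sum_{0<|\ell|\le N}|\ell|^{-(n+1)/2}\sum_{x\in\mathcal X_{\ell/|\ell|}}\frac{g(x)}{|K(x)|^{1/2}}\sin\Big(\frac{2\pi\ell\cdot x}h+\frac{\pi\iota(x)}4\Big).$$

**Step 3: the phases.** Finitely many points $x$ contribute to $S_h(\xi)$, and each determines a primitive vector $p_x$. Write $S_h(\xi)=S(\xi;(p_x\cdot x/h)_x)$. The function $S$ has period one in each phase, and $Z^N=S(\xi;(U_x)_x)$.

Let $\eta\in C^2$ belong to the Cameron–Martin space of $\xi$. The laws of $\xi$ and $\xi+h\eta$ are at total variation distance $O(h)$. By the implicit function theorem, each tangent point $x$ moves differentiably to a tangent point $x_h$ of $\xi+h\eta$, and no others appear near $\operatorname{supp}g$. Differentiating $(\xi+h\eta)(x_h)=u$ gives
$$p_x\cdot x_h/h=p_x\cdot x/h-|p_x|\,\eta(x)/|\nabla\xi(x)|+o(1).$$
Therefore, for a bounded continuous function $W$ on $C^2(\mathbb R^n)$,
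$$\mathbb E\big[W(\xi)e^{ibS_h(\xi)}\big]=\mathbb E\Big[W(\xi)\exp\Big\{ibS\Big(\xi;\Big(\frac{p_x\cdot x}h-\frac{|p_x|\eta(x)}{|\nabla\xi(x)|}\Big)_x\Big)\Big\}\Big]+o(1).\tag{5.6}$$

Average (5.6) over $\eta=T\sum_j2^{-j}\mathcal N_jB(\cdot-z_j)$. Here $\{z_j\}$ is dense in $\mathbb R^n$, and the $\mathcal N_j$ are independent standard normal variables, independent of $\xi$.

Given $\xi$, the Gaussian vector $(\eta(x))_x$ is non-degenerate (compare Sun (1993)). Otherwise $\sum_xa_xB(x-\cdot)\equiv0$ for some non-zero $(a_x)$. Then $\sum_xa_xe^{i\omega\cdot x}$ vanishes on $\operatorname{supp}\mu$, and hence on a sphere of some radius $r>0$. Choose orthonormal $e_1,e_2$ such that the numbers $e_2\cdot x$ are distinct. By analytic continuation, the sum vanishes at $\omega=r(e_1\cosh t+ie_2\sinh t)$ for all real $t$. This is impossible, because one term dominates as $t\to\infty$.

Consequently, as $T\to\infty$, the shifts of the phases in (5.6), taken modulo one, converge in total variation to the uniform law on the torus. That law is invariant under translation by $(p_x\cdot x/h)_x$. Letting first $h\to0$ and then $T\to\infty$ gives
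$$\mathbb E[We^{ibS_h}]\to\mathbb E[We^{ibZ^N}].$$
Such variables $W(\xi)$ are dense in $L^1(\sigma(\xi))$, so the convergence is stable.

**Step 4: properties of the limit.** If $\{\xi=u\}$ meets $\{g\ne0\}$, then by Lemma 3.1 it does so at a point where $K\ne0$. The Gauss map is open near this point, so it takes a rational direction there. Thus, given $\xi$, the variable $Z(g)$ has a bounded non-constant independent summand. By Cramér's decomposition theorem it is not normal.

Finally, conditional independence gives $\mathbb E[Z(g)^4\mid\xi]\ge c\sum_{x\in\mathcal X_\theta}g(x)^4K(x)^{-2}$ for $\theta=(1,0,\dots,0)$. By Lemma 3.1, the right side has infinite mean unless $g\equiv0$. ∎

*Proof of Theorem 4.3.* Lemma 3.2 gives $V(g)\in L^2$, which is the moment claim. By (5.3) it remains to show that $D_h^N\to\sqrt{V^N}\,\mathcal N$ stably.

**Step 1: splitting the field.** Put $M=h^{-a}$ and $\delta=(hM)^{1/s}$. Since $s<2$, we can fix $a\in(0,1)$ so small that
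$$M^4(\delta^2/h)^{(n-1)/2}\to0.\tag{5.7}$$
Let $\chi$ be smooth and radial, with $0\le\chi\le1$, equal to one for $|\omega|\le1$ and to zero for $|\omega|\ge2$. On an extended space write $\xi=\xi_0+\xi_1$, where the summands are independent Gaussian fields with spectral measures $\chi(\delta\omega)\mu$ and $(1-\chi(\delta\omega))\mu$.

Let $\sigma^2=\operatorname{Var}\xi_1(0)$ and $\tau^2=\operatorname{Var}\partial_1\xi_1(0)$. Then $\sigma\asymp\delta^s=hM$ and $\tau\asymp\sigma/\delta$. As $\sigma\to0$, approximation by continuous functions of finitely many values of $\xi$ shows that
$$\mathbb E\big|\mathbb E[W\mid\xi_0]-W\big|\to0\quad\text{for all }W\in L^1(\sigma(\xi)).\tag{5.8}$$

Put $\rho(w)=\sigma^{-2}\mathbb E\xi_1(0)\xi_1(\delta w)$ and $y_*(w)=\frac12(\delta\tau/\sigma)^2|w|^2$. Uniformly in small $h$, all derivatives of $\rho$ decrease rapidly on $|w|\ge1$, and
$$1-|\rho(w)|\ge c\min(1,|w|^2),\qquad|\partial^\alpha(1-\rho-y_*)(w)|\le C_\alpha|w|^{2s-|\alpha|}\quad(0<|w|\le1).\tag{5.9}$$
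The first bound holds for all $w$ and comes from the rescaled frequencies $2\le|\omega|\le3$. For the other claims, note that the rescaled frequencies of order $2^j$ give a part $\rho_j$ of $\rho$ with
$$|\partial^\alpha\rho_j(w)|\le C2^{j(|\alpha|-2s)}(1+2^j|w|)^{-b}\quad\text{for every }b .$$
Sum over $j\geq0$, using the fourth order Taylor remainder when $2^j|w|\le1$.

Let $\Lambda=M^{\varepsilon'}$, where $\varepsilon'>0$ is sufficiently small. The exponents in factors $\Lambda^C$ below depend only on $n$ and $s$. Let $\Omega_h$ be the event that, within distance one of $\operatorname{supp}g$,
$$|\nabla\xi_1|\le\Lambda\tau,\qquad|\partial^\alpha\xi_0|\le\Lambda\delta^{s-|\alpha|},\quad2\le|\alpha|\le n+5 .$$
Call a quantity *negligible* if it is smaller than every power of $h$. The Dudley and Borell inequalities on cubes of side $\delta$ show that $\mathbb P(\Omega_h^c)$ is negligible.

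For $A>2$ put $g_A=g\,\kappa(|\nabla\xi_0|)$. Here $\kappa$ is smooth, $0\le\kappa\le1$, $\kappa=1$ on $[2/A,A/2]$, and $\kappa=0$ outside $[1/A,A]$. On $\Omega_h$ we have $|\partial^\alpha g_A|\le C\delta^{-|\alpha|}$ for $|\alpha|\le n+4$. Constants in Steps 2 and 4 may depend on $A$.

From Lemma 3.2, $\mathbb E[L_\theta(f)\mid\xi_0]=\int f\,l_\theta\,dx$, where
$$l_\theta(x)=p_\sigma(u-\xi_0(x))\int_0^\infty t^np_\tau(t\theta-\nabla\xi_0(x))\,dt .$$

**Step 2: the conditional spectrum.** Let $\mathcal C(x,z)=\operatorname{Cov}(Y(x),Y(x+z)\mid\xi_0)$. Let $f$ be $g$ or $g_A$, and write $k=k_\ell=R\theta$ for a fixed $\ell\ne0$. We prove that
$$\mathbb E\int|g_A(x)|\,\Big|R^{n+1}\!\int f(x+z)\mathcal C(x,z)e^{ik\cdot z}dz-(2\pi)^{n-1}f(x)(l_\theta+l_{-\theta})(x)\Big|\,dx\to0.\tag{5.10}$$

Fix $x$ with $g_A(x)\ne0$. Both terms inside the modulus are bounded by a power of $1/h$, so we may work on $\Omega_h$. Put $v=(u-\xi_0)/\sigma$. Then
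$$|\mathcal C(x,z)|\le\min\{|\rho(z/\delta)|,\,e^{-v(x)^2/2},\,e^{-v(x+z)^2/2}\}.$$
Both terms are negligible unless $|v(x)|\le\Lambda$, which we now assume.

*Rescaling.* Rotate the axes so that the last one points along $\nabla\xi_0(x)$. Introduce $\mathbf z=(\mathbf z',\mathbf z_n)$ by $z=(\delta\mathbf z',\sigma\mathbf z_n)$, and put $w=z/\delta$. Then $|\mathbf z'|\le|w|\le|\mathbf z|$. Set
$$y=1-\rho(w),\qquad d=v(x)-v(x+z)=d_*+Q(w),\qquad d_*=|\nabla\xi_0(x)|\,\mathbf z_n .$$
The remainder $Q$ and its gradient vanish at zero, and its higher derivatives are $O(\Lambda)$.

If $|w|\le\Lambda$ and $|d|\le2\Lambda$, then $|\mathbf z|\le\Lambda^4$. So inserting the cut-off $\chi(\mathbf z/\Lambda^4)$ changes the $z$-integral negligibly. On the support of this cut-off, $|\mathbf z|\le C|d|+\Lambda^C|w|$. By (5.9),
$$\varrho:=|d|+\sqrt y\ge\Lambda^{-C}|\mathbf z|,\qquad\sqrt y\le C|w|.\tag{5.11}$$
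The same bounds hold along the segment joining $(d,y)$ to $(d_*,y_*)$.

*The singularity.* Let $\Theta(d,y)=\frac12\mathbb E|d+\sqrt{2y}\,\mathcal N|$. Then $\partial_y\Theta=\partial_d^2\Theta=\mathcal H$, where $\mathcal H(d,y)=(4\pi y)^{-1/2}e^{-d^2/4y}$ is the heat kernel. For every $b>0$,
$$|\partial_d^i\partial_y^j\mathcal H|\le C\varrho^{-1-i-2j}(\sqrt y/\varrho)^b .\tag{5.12}$$
The covariance of two Gaussian indicators is the integral of the bivariate normal density over the correlation parameter. Put $m=v(x)-d/2$ and $\phi_t(m)=(\pi(2-t))^{-1/2}e^{-m^2/(2-t)}$, so that $\phi_0=\phi$. Then
$$\mathcal C=\int_y^1\phi_t(m)\mathcal H(d,t)\,dt=\phi(m)\Theta(d,1)-\phi(m)\Theta(d,y)+\mathcal R,$$
where $\mathcal R=\int_y^1(\phi_t-\phi)(m)\mathcal H(d,t)\,dt$. By (5.9), $y$ stays bounded away from $2$.

Say that a function has *order $r$* if its $\mathbf z$-derivatives with $|\alpha|\le n+3$ are $O(\Lambda^C|\mathbf z|^{r-|\alpha|})$ for $0<|\mathbf z|\le2\Lambda^4$. Thus $d$ has order $1$ and $Q$ has order $2$. The derivatives of $y$ and $y-y_*$ are $O(\Lambda^C|w|^{2-|\alpha|})$ and $O(\Lambda^C|w|^{s+1-|\alpha|})$.

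Although $|w|$ may be much smaller than $|\mathbf z|$, in the chain rule these last derivatives always multiply $\mathcal H$ or a derivative of it. By (5.11), the last factor in (5.12) absorbs any power of $|\mathbf z|/|w|$. Hence $\Theta(d,y)$ and $\Theta(d_*,y_*)$ have order $1$, and
$$\Theta(d,y)-\Theta(d_*,y_*)=\int_0^1\big[Q\,\partial_d\Theta+(y-y_*)\mathcal H\big]\big(d_*+tQ,\;y_*+t(y-y_*)\big)\,dt$$
has order $s$.

The function $\phi_t-\phi$ and its $m$-derivatives are $O(t)$. So (5.12) gives $|\partial_m^l\partial_d^i\mathcal R|\le C(1+\varrho^{2-i})$. Also $\partial_y\mathcal R=-(\phi_y-\phi)(m)\mathcal H(d,y)$. It follows that the $\mathbf z$-derivatives of $\mathcal R$ with $2\le|\alpha|\le n+3$ are $O(\Lambda^C|\mathbf z|^{2-|\alpha|})$. Thus $\mathcal R$ is an affine function plus a function of order $2$.

The same is true of the smooth functions $\phi(m)$, $\phi(m)\Theta(d,1)$ and $f(x+z)$. Altogether,
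$$f(x+z)\,\mathcal C(x,z)=-f(x)\phi(v(x))\Theta(d_*,y_*)+(\text{affine})+(\text{order }s),\tag{5.13}$$
where the affine function has coefficients $O(\Lambda^C)$.

*The Fourier transform.* The frequency dual to $\mathbf z$ is $\mathbf k=(\delta k',\sigma k_n)$, and
$$|\mathbf k|\ge cM\big(1+|\nabla_\theta^\perp\xi_0(x)|/\tau\big).$$
For a function of order $s$, the dyadic shell $|\mathbf z|\asymp2^j$ contributes at most $\Lambda^C2^{j(n+s)}\min\{1,(2^j|\mathbf k|)^{-n-3}\}$ to the transform. The total is $O(\Lambda^C|\mathbf k|^{-n-s})$. The affine term with the cut-off obeys the same bound.

The first term of (5.13) is homogeneous of degree one, so its derivatives of order $n+2$ are integrable at infinity. Removing the cut-off therefore changes its distributional transform by $O(\Lambda^C|\mathbf k|^{-n-2})$. In the variable $z$ this term equals
$$-\tfrac12f(x)\,p_\sigma(u-\xi_0(x))\int|\omega\cdot z|\,p_\tau(\omega-\nabla\xi_0(x))\,d\omega .$$
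Use $|r|=\pi^{-1}\int_{\mathbb R}(1-\cos tr)\,t^{-2}dt$. The transform at $R\theta\ne0$ is then
$$(2\pi)^{n-1}R^{-n-1}f(x)\,p_\sigma(u-\xi_0(x))\int_{\mathbb R}|t|^np_\tau(t\theta-\nabla\xi_0(x))\,dt,$$
which gives the main term in (5.10).

The Jacobian of the rescaling is $\sigma\delta^{n-1}$. So, up to negligible terms, the modulus in (5.10) is at most
$$\Lambda^CR^{n+1}\sigma\delta^{n-1}M^{-n-s}\,\mathbf 1\{|v(x)|\le\Lambda\}\,\big(1+|\nabla_\theta^\perp\xi_0(x)|/\tau\big)^{-n-s}.$$
The vector $(\xi_0(x),\nabla_\theta^\perp\xi_0(x))$ has a uniformly bounded density. Hence the product of the last two factors has mean $O(\Lambda\sigma\tau^{n-1})$. Since $\delta\tau\asymp\sigma$ and $R\sigma\asymp M$, the left side of (5.10) is $O(\Lambda^CM^{1-s})$. This tends to zero for small $\varepsilon'$.

**Step 3: the conditional variance.** Let $e_h(x)=\sum_{0<|\ell|\le N}e^{-ik_\ell\cdot x}$, a real bounded function, and put
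$$X=h^{-(n+1)/2}\int g_A\,e_h\,\big(Y-\mathbb E[Y\mid\xi_0]\big)\,dx .$$
Write $o_*(1)$ for quantities that tend to zero in $L^1$ when first $h\to0$ and then $A\to\infty$.

Apply (5.10) with $f=g$ and with $f=g_A$. It shows that $\operatorname{Cov}(X,D_h^N\mid\xi_0)$ and $\operatorname{Var}(X\mid\xi_0)$, respectively, equal
$$\frac1{4\pi^2}\sum_{0<|\ell|,|\ell'|\le N}|\ell|^{-n-1}\int g_Af\,e^{ik_{\ell-\ell'}\cdot x}\,(l_{\ell/|\ell|}+l_{-\ell/|\ell|})\,dx+o_*(1).$$
Replacing $g_Af$ by $g^2$ costs $o_*(1)$, because as $h\to0$
$$\mathbb E\big[(1-\kappa^2(|\nabla\xi_0(x)|))\,l_\theta(x)\big]\to\phi(u)\int_0^\infty(1-\kappa^2(t))\,t^np_{\sqrt\lambda}(t\theta)\,dt .$$
The resulting integrals are sums of conditional means of $L_{\pm\ell/|\ell|}(g^2e^{ik_{\ell-\ell'}\cdot x})$. By Lemma 3.2, those with $\ell\ne\ell'$ tend to zero. Using (5.8) for the others, we find that both conditional moments equal $V^N+o_*(1)$.

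The proof of Theorem 4.1 gives $\mathbb E(D_h^N)^2\to\mathbb EV^N$. As $X$ is conditionally centred, expanding the square yields
$$\mathbb E(D_h^N-X)^2=o_*(1).\tag{5.14}$$

**Step 4: conditional normality.** Let $t=M^{-3}$, and let $P_t$ and $\mathrm D$ act on $\xi_1$ only. Put $\tilde\xi=\xi_0+e^{-t}\xi_1+\sqrt{1-e^{-2t}}\,\xi_1'$, where $\xi_1'$ is an independent copy of $\xi_1$. This field has the law of $\xi$, and its cross-covariance with $\xi$ is within $t\sigma^2=o(h^2)$ of $B$.

Lemma 3.3(c) and Mehler's formula give $D_h^N-P_tD_h^N\to0$ in $L^2$. Put $X_t=P_tX$. Since $P_t$ is a contraction, (5.14) implies
$$\mathbb E(D_h^N-X_t)^2=o_*(1),\qquad\operatorname{Var}(X_t\mid\xi_0)=V^N+o_*(1).\tag{5.15}$$
By the chaos expansion, $\mathbb E\|\mathrm DX_t\|^2\le t^{-1}\mathbb EX^2\le CM^3$.

Up to a $\xi_0$-measurable term,
$$X_t=h^{-(n+1)/2}\int g_A\,e_h\,\Phi(U)\,dx,\qquad U=\frac{\xi_0+e^{-t}\xi_1-u}{\sigma\sqrt{1-e^{-2t}}}.$$
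Differentiating twice and applying Schur's test, we get
$$\|\mathrm D^2X_t\|_{\rm op}\le Ch^{-(n+1)/2}t^{-1}\sup_z\int|g_A(x)|\,|\Phi''(U(x))|\,|\rho((x-z)/\delta)|\,dx .$$

On $\Omega_h$, consider a cube of side $\delta$ that meets $\{g_A\ne0\}$. There the gradient of $\xi_0+e^{-t}\xi_1$ is within $O(\Lambda\tau)=o(1)$ of a fixed vector of length at least $1/A$. So one partial derivative stays away from zero. Integrating first in that direction bounds the integral of $|\Phi''(U)|$ over the cube by $C\delta^{n-1}\sigma\sqrt t$. The decay of $\rho$ then gives
$$\|\mathrm D^2X_t\|_{\rm op}\le CM^{5/2}(\delta^2/h)^{(n-1)/2}\quad\text{on }\Omega_h .$$
Off $\Omega_h$ this norm is bounded by a power of $1/h$.

Apply Lemma 3.4 conditionally on $\xi_0$. By the Cauchy–Schwarz inequality and (5.7),
$$\mathbb E\Big|\mathbb E[e^{ibX_t}\mid\xi_0]-e^{-b^2\operatorname{Var}(X_t\mid\xi_0)/2}\Big|\to0 .$$
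Together with (5.8) and (5.15), this gives $\mathbb E[We^{ibD_h^N}]\to\mathbb E[We^{-b^2V^N/2}]$ for every bounded $\sigma(\xi)$-measurable $W$. ∎

*Proof of Theorem 4.4.* Put $r=\lceil n/2\rceil+1>(n+1)/2$. Polynomial reproduction implies $\int\psi P=P(0)$ for polynomials of degree less than $r$. For $g\in C_c^\infty$ it follows that $\int g(x+hz)\psi(z)\,dz=g(x)+O(h^r)$. So $D_h^\psi(g)-D_h(g)\to0$ uniformly over paths.

The limits depend continuously on $g$, since $\mathbb EZ(g)^2\le C\|g\|_2^2$ and $\mathbb E|V(g)-V(f)|\le C\|g^2-f^2\|_1$. By density, it remains to prove that $\mathbb ED_h^\psi(g)^2\le C\|g\|_2^2$ for $g$ supported in a fixed ball.

The interpolation error for $e^{i\omega\cdot x}$ is $e^{i\omega\cdot x}$ times an $h\mathbb Z^n$-periodic function bounded by $C\min(1,|h\omega|)^r$. Expand that function in a Fourier series and apply the Cauchy–Schwarz inequality. This gives
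$$h^{n+1}\,\mathbb ED_h^\psi(g)^2\le C\int\sum_\ell|\hat g(\omega+k_\ell)|^2\min(1,|h\omega|)^{n+1}\nu(d\omega).$$
By Lemma 3.3(a), the measure $\min(1,|h\omega|)^{n+1}\nu(d\omega)$ gives the unit ball centred at $k$ a mass of at most $Ch^{n+1}(1+|hk|)^{-n-1}$. The sum of its translates by all $k_\ell$ therefore gives every unit ball a mass of at most $Ch^{n+1}$.

Finally, $|\hat g|^2\le C|\hat g|^2*|\hat w|$ for a fixed $w\in C_c^\infty$ equal to one on the ball containing $\operatorname{supp}g$. Hence the right side above is at most $Ch^{n+1}\|g\|_2^2$. ∎

## 6 Examples

For $n=2$ we have $\sum_{\ell\ne0}|\ell|^{-3}\approx9.034$. With bilinear interpolation, the mean square error of the sojourn area in a window of area $|\Delta|$ is therefore asymptotic to about
$$0.0913\,\phi(u)\sqrt\lambda\,|\Delta|\,h^3 .$$
In dimension $n$, a root mean square error $\epsilon$ requires a grid with a number of nodes of order $\epsilon^{-2n/(n+1)}$.

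The Cauchy field, $B(x)=(1+|x|^2)^{-\alpha/2}$, has $\lambda=\alpha$. The planar Bessel field, $B(x)=J_0(|x|)$, has $\lambda=1/2$. Both have smooth paths, so Theorem 4.2 applies.

Matérn fields have spectral density proportional to $(1+|\omega|^2)^{-s-n/2}$. Formula (4.1) holds for all $s>1$. Theorem 4.3 applies for $1<s<2$, and Theorem 4.2 applies for $s>2$. Within this family, the type of the limit changes exactly at $s=2$.

## 7 Conclusion and Directions for Future Research

We obtained the exact rate and the stable limit of the high-frequency discretisation error of sojourn measures for two classes of isotropic Gaussian fields. In both classes the conditional variance is determined by the measures $L_\theta$ in rational directions. For $C^2$ fields these measures are atomic and the limit is not conditionally normal. For Matérn-type smoothness $1<s<2$ they are local times and the limit is mixed normal.

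The limit law at $s=2$ remains open. There the integrability used in Lemma 3.2 and condition (5.7) both fail. Fields with $s\le1$ are not covered either. It would also be useful to estimate $V(g)$ from the grid, and to let the window grow while the step decreases, which would connect these results with those of Alodat and Olenko (2019).
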